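\documentclass{article}

\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hnorm}[1]{\lVert#1\rVert_{\HH}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\title{Dimension Reduction for $k$-Median and $k$-Means\\ in $\ell_p$ for Every Finite $p\ge1$}
\author{Claude}
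\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Euclidean point set can be mapped to a dimension that depends only on $k$ and $\epsilon$, while preserving the cost of every $k$-clustering within factor $1\pm\epsilon$. We show that the same is true in $\ell_p$, using data-dependent nonlinear maps, if and only if $p$ is finite. For every fixed $1\le p<\infty$ and $z\ge1$, every instance of $(k,z)$-clustering in $\ell_p$ can be mapped into $\ell_p^m$ with $m=\poly(k/\epsilon)$, regardless of its size and dimension. For $1<p<\infty$ and fixed $\epsilon$, we further prove that this task is equivalent to preserving the pairwise distances among $k^{\Theta(1)}$ points, up to a change in the accuracy parameter. Combined with a recent embedding theorem of OpenAI (preprint, 2026), this gives target dimension $k^{o(1)}$ in that regime. In contrast, $\ell_1$ requires dimension $k^{\Omega(1)}$, and $\ell_\infty$ requires dimension $\Omega(\log n)$ for $n$ points already when $k=2$.

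Our main tool is a map from the input to $(k/\epsilon)^{\poly(1/\epsilon)}$ of its own points that preserves the cost of every assignment to every set of $k$ centers. For $p\in[1,2]$, small $\epsilon$ and $k\ge1/\epsilon$, the optimal number of points is $k^{\Theta(1/\epsilon^2)}$.
\end{abstract}

% ==================================================================
\section{Introduction}

In the $(k,z)$-clustering problem in $\ell_p$, we are given a set $P$ of $n$ points in $\ell_p^d$, and we wish to split it into at most $k$ clusters of least total cost, where a cluster $X$ costs
\[
  \cost(X):=\min_{c\in\RR^d}\sum_{x\in X}\norm{x-c}_p^z .
\]
Taking $z=1$ gives $k$-median, and $z=2$ gives $k$-means.

When $d$ is large, one would like to replace the input by a low-dimensional instance of the same problem. We call a map $F:P\to\ell_p^m$ \emph{$\epsilon$-cost-preserving} if for every partition $\{X_j\}$ of $P$ into at most $k$ clusters,
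\begin{equation}\label{eq:dimred}
  \sum_j\cost(F(X_j))\in(1\pm\epsilon)\sum_j\cost(X_j).
\end{equation}
Here $F(X_j)$ is a multiset, and its center ranges over all of $\ell_p^m$. Since \eqref{eq:dimred} covers all partitions, it applies to every approximation algorithm, and to every constraint on the partition, such as capacities or fairness. Let $D_{p,z}(k,\epsilon)$ be the least $m$ such that every finite $P\subset\ell_p^d$, for every $d$, has an $\epsilon$-cost-preserving map into $\ell_p^m$.

The Euclidean case is well understood. A sequence of papers \citep{BZD10,CEMMP15,BBCGS19} led to the theorem of \citet{MMR19} that $D_{2,z}(k,\epsilon)=O(\epsilon^{-2}\log(k/\epsilon))$ for fixed $z$. For $p\ne2$, we know of no earlier proof that $D_{p,z}(k,\epsilon)$ is even finite. Two Euclidean tools are missing there. One is the lemma of \citet{JL84}, which is false in $\ell_1$ \citep{BC05}. The other is Kirszbraun's extension theorem, which guarantees that a map preserving pairwise distances cannot create a spuriously good center.

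Our starting point is the recent work of \citet{CK26}. They prove that for $1$-median in $\ell_p$ with $p\in[1,2]$, a uniform sample of size independent of $n$ and $d$ approximately preserves the order of all candidate centers. Their proof moves to Hilbert space, where the sampling error is a single inner product. This suggests that the cost of a cluster is a \emph{local} quantity, determined by a few of its points, in the source and target spaces alike. We show that an approximate form of their Hilbert-space representation exists for every finite $p$, and we use it to reduce the dimension.

\subsection{Our contribution}

Throughout, $p$ and $z$ are fixed, and constants in asymptotic notation may depend on them. Our maps are nonlinear and depend on $P$. We prove that they exist, and do not analyze running times. Our first result is that the number of points is irrelevant for every finite $p$.

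\begin{theorem}[Polynomial dimension]\label{thm:poly}
Fix $1\le p<\infty$ and $z\ge1$. Then for every $k\ge1$ and $\epsilon\in(0,1/2)$,
\[
  D_{p,z}(k,\epsilon)\le(k/\epsilon)^{O(1)} .
\]
\end{theorem}

Our second result identifies what governs the dependence on $k$. Let $m_p(N,\zeta)$ be the least $m$ such that every set of at most $N$ points in $\ell_p^d$, for every $d$, has a map $F$ into $\ell_p^m$ with
\begin{equation}\label{eq:distortion}
  \norm{x-y}_p\le\norm{F(x)-F(y)}_p\le(1+\zeta)\norm{x-y}_p\qquad\text{for all }x,y .
\end{equation}

\begin{theorem}[Equivalence with metric dimension reduction]\label{thm:equiv}
Fix $1<p<\infty$, $z\ge1$ and $\epsilon\in(0,1/2)$. There exist $C,\zeta>0$, depending only on $p,z,\epsilon$, such that for every $k\ge2$,
\[
  m_p(k+1,\,4\epsilon)\ \le\ D_{p,z}(k,\epsilon)\ \le\ m_p(k^C,\,\zeta).
\]
\end{theorem}

The left inequality is easy. The right one converts any theorem about pairwise distances in $\ell_p$ into a theorem about clustering, with $n$ replaced by $\poly(k)$. Its proof uses compactness, so we give no explicit value of $\zeta$. For $p=2$ it recovers the bound $O(\log k)$ of \citet{MMR19}, for fixed $\epsilon$. For other $p$, a recent preprint of \citet{OpenAI26} proves that $m_p(N,\zeta)=N^{o(1)}$ for every fixed $1<p<\infty$ and $\zeta>0$. The next corollary is the only place where we use that result.

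\begin{corollary}[Subpolynomial dimension]\label{cor:subpoly}
Fix $1<p<\infty$, $z\ge1$ and $\epsilon\in(0,1/2)$. Then $D_{p,z}(k,\epsilon)=k^{o(1)}$ as $k\to\infty$.
\end{corollary}

The ranges of $p$ in Theorem~\ref{thm:poly} and Corollary~\ref{cor:subpoly} cannot be enlarged. Item (i) below follows directly from known embedding lower bounds.

\begin{theorem}\label{thm:endpoints}
Fix $z\ge1$ and $\epsilon\in(0,1/10]$.
\begin{enumerate}[label=(\roman*),nosep]
\item For all sufficiently large $k$, we have $D_{1,z}(k,\epsilon)\ge\max\{k^{\Omega(1)},\,k^{1-O(1/\log(1/\epsilon))}\}$.
\item For every $k\ge2$ and every large even $n$, some $n$-point subset of $\ell_\infty$ has an $\epsilon$-cost-preserving map into $\ell_\infty^m$ only if $m=\Omega(\log n)$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Space & Power & Target dimension & Reference\\
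\hline
$\ell_2$ & $z=2$ & $O(k/\epsilon^2)$ & \citet{CEMMP15}\\
$\ell_2$ & $z\ge1$ & $O(\epsilon^{-2}\log(k/\epsilon))$ & \citet{MMR19}\\
\hline
$\ell_p$, $1\le p<\infty$ & $z\ge1$ & $\poly(k/\epsilon)$ & Theorem~\ref{thm:poly}\\
$\ell_p$, $1<p<\infty$ & $z\ge1$ & $k^{o(1)}$ for fixed $\epsilon$ & Corollary~\ref{cor:subpoly}$^\dagger$\\
\hline
$\ell_1$ & $z\ge1$ & at least $k^{\Omega(1)}$ & Theorem~\ref{thm:endpoints}\\
$\ell_\infty$ & $z\ge1$ & $\Omega(\log n)$ for $k\ge2$ & Theorem~\ref{thm:endpoints}\\
\hline
\end{tabular}
\caption{Dimension needed to preserve the cost of every partition. The two Euclidean bounds are attained by oblivious linear maps. $^\dagger$Uses the embedding theorem of \citet{OpenAI26}.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} summarizes these bounds. Both upper bounds begin by reducing the number of distinct points. A \emph{$k$-assignment} is a function $C:P\to\RR^d$ that takes at most $k$ values; it need not send a point to its nearest center.

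\begin{definition}\label{def:coreset}
A \emph{partition $\epsilon$-coreset} of $P$ is a map $\pi:P\to P$ such that for every $k$-assignment $C$,
\begin{equation}\label{eq:coreset}
  \sum_{x\in P}\norm{\pi(x)-C(x)}_p^z\in(1\pm\epsilon)\sum_{x\in P}\norm{x-C(x)}_p^z .
\end{equation}
Its \emph{size} is the number of distinct points in $\pi(P)$.
\end{definition}

This is stronger than the usual strong coreset guarantee, because points with the same image may be assigned to different centers. \citet{CSS23} introduced partition coresets in $\ell_2$, and obtained size $k^{\poly(1/\epsilon)}$. In their version, the images are new points with an extra coordinate that centers may not use. We need no extra coordinate, we handle every finite $p$, and we determine the exponent in a wide range. Define
\[
  \gamma:=2\quad\text{if }p\le2,\qquad\qquad\gamma:=\max\{p,\,p^2/z\}\quad\text{if }p>2 .
\]

\begin{theorem}[Partition coresets]\label{thm:coreset}
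Fix $1\le p<\infty$ and $z\ge1$. For every $k\ge1$ and $\epsilon\in(0,1/2)$, every finite $P\subset\ell_p^d$ has a partition $\epsilon$-coreset of size $(k/\epsilon)^{O(\epsilon^{-\gamma})}$.
\end{theorem}

\begin{theorem}\label{thm:coreset-lb}
Fix $1\le p<\infty$ and $z\ge1$. For every $k\ge2$ and every sufficiently small $\epsilon>0$, there is a finite subset of $\ell_p$ all of whose partition $\epsilon$-coresets have size $k^{\Omega(\epsilon^{-\max\{2,p\}})}$.
\end{theorem}

Thus, if $k\ge1/\epsilon$ and either $p\le2$ or $z\ge p$, the optimal size is $k^{\Theta(\epsilon^{-\max\{2,p\}})}$. Since $\pi$ takes values in $P$, Theorem~\ref{thm:coreset} also holds in every submetric of $\ell_p^d$, including the Hamming, Kendall-tau and Jaccard metrics.

\subsection{Technical overview}

We first pass to a partition coreset, and then embed its few points. This two-step plan, including the use of auxiliary nets around small subsets, was used by \citet{CSS23} to derandomize Euclidean dimension reduction. Their implementation relies on Euclidean geometry, and both steps require different arguments in $\ell_p$.

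\paragraph{Linearization.}
For $p\le2$, the $\ell_p$ distance is a squared Hilbert distance, which is the fact used by \citet{CK26}. This fails for $p>2$. However, $|s-t|^p$ is close to $|s|^p+|t|^p$ unless $s$ and $t$ have comparable magnitudes. Discarding the remaining interactions leaves a compactly supported convolution kernel in $\log|s|-\log|t|$, which factors through Hilbert space.

\paragraph{Partition coresets (Theorem~\ref{thm:coreset}).}
In high dimension, most points must move far. We arrange that no single center notices the move, except on a $\poly(\epsilon/k)$ fraction of the points. We hash the linearized points with random hyperplanes, and send each bucket to a uniformly random member. This works for any one center. To handle all centers, we let the points choose among $\poly(k/\epsilon)$ independent hash functions, and apply a dimension-free sampling bound to the hash functions themselves.

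\paragraph{Dimension reduction (Theorems~\ref{thm:poly} and~\ref{thm:equiv}).}
By uniform sampling inside a cluster, it suffices to preserve the possible distances from a center to every $\poly(1/\epsilon)$ coreset points. For Theorem~\ref{thm:poly}, we move the unusually large entries of each point to a few new coordinates, which again goes unnoticed by any single center, and then sample coordinates. For Theorem~\ref{thm:equiv}, we surround every small subset with a net of a low-dimensional copy of $\ell_p$. A map that nearly preserves distances on this net is nearly linear, and its image is close to the range of a norm-one projection. That projection carries centers back from the target space, and so replaces Kirszbraun's theorem.

\subsection{Related work}

Beyond $\ell_2$, the closest result is by \citet{CW22a}. For $z=p\in[1,2]$, they estimate the optimal cost from a sketch of $\poly(\log(nd),k,1/\epsilon)$ bits. Their sketch can be maintained in a stream, but it is not itself a clustering instance. \citet{BG16} reduce the dimension of $\ell_p$, $p\in[1,2]$, for a bounded range of distances. For pairwise distances, \citet{Ball90} showed that $N$ points in $L_p$ embed isometrically into $\ell_p^{N(N-1)/2}$.

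In $\ell_2$, \citet{CW22b} derive dimension reduction from coresets. Dimension reduction has also been studied there for discrete centers \citep{JKSSY25} and for min-sum clustering \citep{DK26}. Coresets that move each point a short distance \citep{HM04,DK26} also preserve partitions, but their size is exponential in the (doubling) dimension. The construction of \citet{CSS23} builds on a recursive $k$-means coreset of \citet{FSS20}. Strong coresets in $\ell_p$, $p\in[1,2]$, were obtained by \citet{HV20} through the embedding into squared Hilbert distance.

% ==================================================================
\section{Preliminaries}

Outside the appendix, $1\le p<\infty$. We write $\norm{\cdot}$ for the $\ell_p$ norm, $B(a,r)$ for a closed $\ell_p$ ball, and $\hnorm{\cdot}$ for the norm of a Hilbert space $\HH$.

Suppose a map $\pi:P\to\ell_p^d$ satisfies \eqref{eq:coreset}. Minimizing both sides over the assignments that are constant on each cluster shows that $\pi$ is $\epsilon$-cost-preserving. We also use the following inequality, valid for all $x,y,c$ and $\epsilon\in(0,1)$:
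\begin{equation}\label{eq:triangle}
  \bigl|\norm{x-c}^z-\norm{y-c}^z\bigr|\le O(\epsilon)\norm{x-c}^z+O(\epsilon^{-z})\norm{x-y}^z .
\end{equation}
It follows by considering whether or not $\norm{x-y}\le\epsilon\norm{x-c}$. The next bound is standard.

\begin{claim}\label{cl:deviation}
Let $\Delta_1,\dots,\Delta_s$ be independent, finitely supported random vectors in $\HH$ of norm at most $2$, and let $\varphi:\RR\to\RR$ be $\lambda$-Lipschitz. Then
\[
  \E\sup_{\hnorm{v}\le1}\frac1s\sum_{i=1}^s\Bigl(\varphi(\ip{\Delta_i}{v})-\E\varphi(\ip{\Delta_i}{v})\Bigr)\le\frac{4\lambda}{\sqrt s}.
\]
\end{claim}
\begin{proof}
Let $\xi_i$ be independent random signs. By symmetrization and the contraction inequality \citep[Chapter~4]{LT91}, the left side is at most
\[
  \frac{2\lambda}{s}\,\E\sup_{\hnorm v\le1}\sum_i\xi_i\ip{\Delta_i}{v}
  =\frac{2\lambda}{s}\,\E\Bigl\lVert\sum_i\xi_i\Delta_i\Bigr\rVert_{\HH}
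  \le\frac{2\lambda}{s}\sqrt{4s}.\qedhere
\]
\end{proof}

% ==================================================================
\section{Linearization of \texorpdfstring{$\ell_p$}{lp} distances}

Set $q:=1$ if $p\le2$ and $q:=p$ if $p>2$, and let $\bar p:=\max\{2,p\}$. Note that $\gamma=\bar p\cdot\max\{1,q/z\}$.

\begin{lemma}\label{lem:linear}
For every $\theta\in(0,1)$ there is $K=O(\theta^{1-\bar p/2})$, with $K\ge1$, such that the following holds for every $d$. There are a Hilbert space $\HH$ and maps $u:B(0,1)\to\HH$ and $v:\ell_p^d\to\HH$ such that for all $x\in B(0,1)$ and $c\in\ell_p^d$,
\[
  \hnorm{u(x)}=1,\qquad\hnorm{v(c)}\le K(1+\norm c)^q,\qquad
  \bigl|\norm{x-c}^q-\norm c^q-\ip{u(x)}{v(c)}\bigr|\le\theta(1+\norm c)^q .
\]
\end{lemma}
\begin{proof}
It suffices to find maps $U,V$ with $\hnorm{U(x)}\le\norm x^{q/2}$ and $\hnorm{V(c)}\le O(\theta^{1-\bar p/2})\norm c^{q/2}$ such that
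\begin{equation}\label{eq:UV}
  \bigl|\norm{x-c}^q-\norm x^q-\norm c^q-\ip{U(x)}{V(c)}\bigr|\le O(\theta)\bigl(\norm x^q+\norm c^q\bigr).
\end{equation}
Indeed, we then rescale $\theta$ and take $u(x)=(U(x),\norm x^q,b_x)/\sqrt2$ and $v(c)=\sqrt2\,(V(c),1,0)$, where $b_x$ is chosen to make $u(x)$ a unit vector.

If $p\le2$, there is a map $\Psi$ with $\Psi(0)=0$ and $\hnorm{\Psi(x)-\Psi(c)}^2=\norm{x-c}$ \citep{Sch38}. Then $U=\Psi$ and $V=-2\Psi$ satisfy \eqref{eq:UV} with no error.

Now let $p>2$. Since $\norm\cdot^p$ is a sum over coordinates, it suffices to treat $d=1$ and take direct sums. We pass to logarithmic scale, as is customary for homogeneous kernels \citep[see][]{VZ12}. For nonzero $s,t\in\RR$, let $\sigma=\sgn(st)$ and $\omega=\ln|s|-\ln|t|$. Then
\[
  |s-t|^p-|s|^p-|t|^p=|st|^{p/2}g_\sigma(\omega),\qquad
  g_\sigma(\omega):=\bigl|e^{\omega/2}-\sigma e^{-\omega/2}\bigr|^p-e^{p\omega/2}-e^{-p\omega/2}.
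\]
The function $g_\sigma$ is even, and for $\omega\ge0$ it equals $e^{p\omega/2}[(1-\sigma e^{-\omega})^p-1]-e^{-p\omega/2}$. The bracket and its derivative are $O(e^{-\omega})$, hence
\begin{equation}\label{eq:growth}
  |g_\sigma(\omega)|+|g_\sigma'(\omega)|=O\bigl(e^{(p/2-1)|\omega|}\bigr).
\end{equation}
Let $f_\sigma=\chi g_\sigma$, where $\chi:\RR\to[0,1]$ is $1$-Lipschitz, equals $1$ for $|\omega|\le\ln(1/\theta)$, and vanishes for $|\omega|\ge\ln(1/\theta)+1$.

Let $W$ be the Sobolev space on $\RR$ with inner product $\int(fg+f'g')$. By \eqref{eq:growth}, $\norm{f_\sigma}_W=O(\theta^{1-p/2})$. Integration by parts shows that $\kappa_a(\omega):=\frac12e^{-|\omega-a|}$ satisfies $\ip{\kappa_a}{f}_W=f(a)$ for all $f\in W$; in particular $\norm{\kappa_a}_W^2=\frac12$. We work in $W\oplus W$, with the two components indexed by $\tau\in\{\pm1\}$. Set $U(0)=V(0)=0$, and otherwise
\[
  U(s)_\tau:=|s|^{p/2}\,\mathbf 1_{\{\sgn s=\tau\}}\,\kappa_{\ln|s|},\qquad
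  V(t)_\tau:=|t|^{p/2}f_{\tau\sgn t}(\,\cdot-\ln|t|).
\]
These maps have the required norms, and $\ip{U(s)}{V(t)}=|st|^{p/2}f_\sigma(\omega)$. The error in \eqref{eq:UV} is zero unless $|\omega|>\ln(1/\theta)$. In that case, say with $|t|<\theta|s|$, \eqref{eq:growth} bounds it by $O(|s|^{p-1}|t|)=O(\theta)|s|^p$.
\end{proof}

As a first consequence, uniform sampling is dimension-free on a ball, for every finite $p$.

\begin{lemma}\label{lem:sampling}
For every $\delta\in(0,1/2)$ there is $s=\delta^{-O(1)}$ such that the following holds for every $d$. If $y_1,\dots,y_s$ are independent copies of a finitely supported random point $Y\in B(0,1)\subset\ell_p^d$, then
\[
  \E\sup_{\norm c\le1}\Bigl|\frac1s\sum_i\norm{y_i-c}^z-\E\norm{Y-c}^z\Bigr|\le\delta .
\]
\end{lemma}
\begin{proof}
Let $\psi(t)$ be obtained by clipping $t$ to $[\delta^{q/z},2^q]$ and raising it to the power $z/q$. Then $|\psi(t)-t^{z/q}|\le\delta$ on $[0,2^q]$, and $\psi$ is $\lambda$-Lipschitz for some $1\le\lambda=O(\delta^{-q})$. Apply Lemma~\ref{lem:linear} with $\theta=\delta/\lambda$. For all $y,c\in B(0,1)$,
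\[
  \norm{y-c}^z=\psi\bigl(\ip{(u(y),1)}{(v(c),\norm c^q)}\bigr)\pm O(\delta),
\]
where the two vectors have norms $\sqrt2$ and $O(K)$. Apply Claim~\ref{cl:deviation} to rescalings of $\psi$ and $-\psi$, noting that the supremum there is nonnegative. The expected error is $O(\delta+\lambda K/\sqrt s)$. Take $s\ge(\lambda K/\delta)^2$ and rescale $\delta$.
\end{proof}

% ==================================================================
\section{Upper bound for partition coresets}

\subsection{Rounding inside a ball}

We start with a statement about Hilbert space. It can be viewed as a margin analogue of the low-crossing partitions of \citet{CW89}, and its proof uses hyperplane hashing \citep{Cha02}.

\begin{lemma}\label{lem:hash}
Let $u_1,\dots,u_n\in\HH$ be unit vectors, $\alpha\in(0,1)$ and $\eta\in(0,1/2)$. There is a map $\pi:[n]\to[n]$ with at most $\eta^{-O(1/\alpha^2)}$ distinct values such that for every $v\in\HH$, at most $\eta n$ indices $i$ satisfy $|\ip{u_i-u_{\pi(i)}}{v}|>\alpha\hnorm v$.
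\end{lemma}
\begin{proof}
We may assume that $\HH$ is spanned by the $u_i$, and consider only unit vectors $v$. Let $t=\lceil(32/(\alpha\eta))^2\rceil$ and $b=\lceil128\alpha^{-2}\ln(8/\eta)\rceil$. We construct $\pi$ with at most $t2^b=\eta^{-O(1/\alpha^2)}$ values. If $n\le t$ the identity works, so assume $n>t$. Let $\varphi:\RR\to[0,1]$ be the $(2/\alpha)$-Lipschitz function that vanishes on $[-\alpha/2,\alpha/2]$ and equals $1$ outside $(-\alpha,\alpha)$.

\emph{One hash function.} Draw standard Gaussian vectors $g_1,\dots,g_b$, and split $[n]$ into buckets according to the sign pattern $(\sgn\ip{g_j}{u_i})_{j\le b}$. Choose a uniformly random representative in each bucket, and let $\pi_0$ send every index to the representative of its bucket.

Fix $v$, and let $\beta_i$ be the probability that $\ip{g_1}{u_i}$ and $\ip{g_1}{v}$ have different signs. It is proportional to the angle between $u_i$ and $v$, and equals $1$ for antipodal vectors, so $|\ip{u_i-u_{i'}}{v}|\le4|\beta_i-\beta_{i'}|$. Call $i$ \emph{bad} if the fraction of $j\le b$ for which the signs differ deviates from $\beta_i$ by more than $\alpha/16$. By Hoeffding's inequality, this has probability at most $2e^{-b\alpha^2/128}\le\eta/4$.

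Indices in one bucket have the same such fraction. Hence $|\ip{u_i-u_{\pi_0(i)}}{v}|\le\alpha/2$ unless $i$ or $\pi_0(i)$ is bad. Conditioned on the Gaussians, if $i$ is uniform in $[n]$ then so is $\pi_0(i)$. Therefore,
\begin{equation}\label{eq:onehash}
  \E\,\frac1n\sum_i\varphi(\ip{u_i-u_{\pi_0(i)}}{v})\le\frac\eta2 .
\end{equation}

\emph{Many hash functions.} Let $\pi_1,\dots,\pi_t$ be independent copies of $\pi_0$. Each index $i$ independently picks a uniform $\tau(i)\in[t]$, and we set $\pi(i):=\pi_{\tau(i)}(i)$. Define
\[
  Z(v):=\frac1n\sum_i\varphi(\ip{u_i-u_{\pi(i)}}{v}),\qquad
  \bar Z(v):=\frac1n\sum_i\frac1t\sum_{\tau=1}^t\varphi(\ip{u_i-u_{\pi_\tau(i)}}{v}).
\]
Conditioned on $\pi_1,\dots,\pi_t$, the $n$ vectors $u_i-u_{\pi(i)}$ are independent and $Z(v)$ has mean $\bar Z(v)$. Claim~\ref{cl:deviation} gives $\E\sup_v(Z(v)-\bar Z(v))\le8/(\alpha\sqrt n)\le\eta/4$.

Next, for each fixed $i$, the $t$ vectors $u_i-u_{\pi_\tau(i)}$ are independent. Applying Claim~\ref{cl:deviation} to them and averaging over $i$ gives $\E\sup_v(\bar Z(v)-\E\bar Z(v))\le8/(\alpha\sqrt t)\le\eta/4$. Together with \eqref{eq:onehash}, we get $\E\sup_vZ(v)\le\eta$. Any outcome with $\sup_vZ(v)\le\eta$ proves the lemma.
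\end{proof}

\begin{definition}\label{def:rounding}
Let $X$ be a finite multiset in $B(a,r)$. A map $\pi:X\to B(a,r)$ is an \emph{$(\epsilon,\eta)$-rounding} if for every point $c$, all but at most $\eta|X|$ elements $x\in X$ satisfy
\begin{equation}\label{eq:rounding}
  \bigl|\norm{x-c}^z-\norm{\pi(x)-c}^z\bigr|\le\epsilon\,(r+\norm{c-a})^z .
\end{equation}
\end{definition}

Copies of a point may have different images. When two roundings are composed, their parameters add up.

\begin{lemma}\label{lem:ball}
For $\epsilon,\eta\in(0,1/2)$, every finite multiset $X$ in $B(a,r)$ has an $(\epsilon,\eta)$-rounding $\pi:X\to X$ with at most $\eta^{-O(\epsilon^{-\gamma})}$ distinct values.
\end{lemma}
\begin{proof}
Assume $a=0$ and $r=1$. Let $\theta$ be a small constant times $\epsilon^{\max\{1,q/z\}}$, and take $u,v,K$ from Lemma~\ref{lem:linear}. Apply Lemma~\ref{lem:hash} to the vectors $u(x)$, $x\in X$, with $\alpha=\theta/K$. Note that $\alpha^{-2}=O(\theta^{-\bar p})=O(\epsilon^{-\gamma})$.

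Fix $c$. All but $\eta|X|$ elements satisfy $|\ip{u(x)-u(\pi(x))}{v(c)}|\le\theta(1+\norm c)^q$. For each of them, the two numbers
\[
  \frac{\norm{x-c}^q}{(1+\norm c)^q},\qquad\frac{\norm{\pi(x)-c}^q}{(1+\norm c)^q}
\]
lie in $[0,1]$ and differ by at most $3\theta$. Their $(z/q)$-th powers thus differ by $O(\theta^{\min\{1,z/q\}})\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coreset}}\label{sec:assemble}

We decompose $P$ into rings, as in \citet{Che09}. Take an optimal solution and replace each center by its nearest point in $P$. This gives a set $A\subseteq P$ of at most $k$ \emph{anchors}. Let $a(x)$ be an anchor nearest to $x$, and set $r_x:=\norm{x-a(x)}$ and $R:=\sum_xr_x^z$. By the triangle inequality, $R$ is at most $2^z$ times the cost of any $k$-assignment. Set
\[
  \eta:=\epsilon^{z+2}/k^2 .
\]
For $a\in A$ and $j\in\mathbb Z$, the \emph{ring} $X_{a,j}$ consists of the points with $a(x)=a$ and $2^{j-1}<r_x\le2^j$. Its \emph{radius} is $2^j$. The \emph{weight} of a set of points is the sum of their values $r_x^z$. A nonempty ring is \emph{heavy} if its weight is at least $\eta R$, and \emph{light} otherwise. There are at most $1/\eta$ heavy rings, and the map $\pi$ will round each of them separately. It fixes every anchor.

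There may be many light rings, so we merge them. For each anchor $a$, pack its light rings greedily into \emph{blocks} of weight less than $2\eta R$, so that all but at most one have weight at least $\eta R$. There are at most $1/\eta+k$ blocks in total.

Consider a block of weight $w$, and let its \emph{representative} $y$ be its point farthest from $a$. Then $r_y^z<\eta R$, and the block has at least $w/r_y^z$ points. We let $\pi$ send either $\lfloor w/r_y^z\rfloor$ or $\lceil w/r_y^z\rceil$ of these points to $y$, and the rest to $a$. Going over all the blocks in turn, we round down when the accumulated change in weight is nonnegative, and round up otherwise.

Let $P_0$ be the union of the light rings, and let $\rho_x:=\norm{\pi(x)-a(x)}$ for $x\in P_0$. Distinct blocks have their representatives in distinct rings, so the construction ensures:
\begin{enumerate}[label=(L\arabic*),nosep]
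\item $\bigl|\sum_{x\in P_0}\rho_x^z-\sum_{x\in P_0}r_x^z\bigr|\le\eta R$;
\item for all $a$ and $j$, the points $x\in P_0$ with $a(x)=a$ and $2^{j-1}<\rho_x\le2^j$ have $\sum_x\rho_x^z\le3\eta R$.
\end{enumerate}
We call the anchors and the block representatives \emph{base points}. There are $O(1/\eta)$ of them.

\begin{lemma}\label{lem:assemble}
Suppose that on every heavy ring $X_{a,j}$, the map $\pi$ is an $(O(\epsilon),O(\eta))$-rounding in $B(a,2^j)$. Then $\pi$ satisfies \eqref{eq:coreset} with $O(\epsilon)$ in place of $\epsilon$.
\end{lemma}
\begin{proof}
Fix a $k$-assignment $C$. Let $d_x:=\norm{C(x)-a(x)}$ and $\Gamma:=\sum_x(r_x+d_x)^z\ge R$. Since $d_x\le r_x+\norm{x-C(x)}$, the quantity $\Gamma$ is at most a constant times the cost of $C$. It thus suffices to bound the error by $O(\epsilon\Gamma)$.

\emph{Heavy rings.} Let $X$ be a heavy ring of radius $r$, so that $r\le2r_x$ for all $x\in X$. Since $C$ takes at most $k$ values, all but $O(k\eta)|X|$ of its points incur error $O(\epsilon)(r_x+d_x)^z$. By \eqref{eq:triangle}, each remaining point incurs error $O(\epsilon)(r_x+d_x)^z+O(\epsilon^{-z})r^z$. Summing over the heavy rings gives $O(\epsilon\Gamma+k\eta\epsilon^{-z}R)=O(\epsilon\Gamma)$.

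\emph{Light rings.} If $\norm{y-a}=\rho$ and $\norm{c-a}=t$, then
\begin{equation}\label{eq:scales}
  \bigl|\norm{y-c}^z-\rho^z-t^z\bigr|\le O(\epsilon)(\rho^z+t^z)+O(\epsilon^{-z})\,\rho^z\,\mathbf 1_{\{\epsilon t\le\rho\le t/\epsilon\}} .
\end{equation}
Indeed, if the indicator is zero then $\norm{y-c}\in(1\pm\epsilon)\max\{\rho,t\}$, and otherwise all three distances are at most $2\rho/\epsilon$.

Sum \eqref{eq:scales} over $x\in P_0$, with $y=x$, $a=a(x)$ and $c=C(x)$. For each of the at most $k^2$ pairs of an anchor and a center, the indicator is nonzero on $O(\log(1/\epsilon))$ rings, each of weight at most $\eta R$. The indicator terms thus total $O(k^2\epsilon^{-z-1}\eta R)=O(\epsilon\Gamma)$. By (L1) and (L2), the same calculation applies with $y=\pi(x)$. Hence,
\begin{align*}
  \sum_{x\in P_0}\norm{x-C(x)}^z&=\sum_{x\in P_0}(r_x^z+d_x^z)\pm O(\epsilon\Gamma),\\
  \sum_{x\in P_0}\norm{\pi(x)-C(x)}^z&=\sum_{x\in P_0}(\rho_x^z+d_x^z)\pm O(\epsilon\Gamma),
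\end{align*}
and (L1) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
Round each heavy ring using Lemma~\ref{lem:ball}. The resulting map takes values in $P$, and their number is at most $O(1/\eta)+\eta^{-1}\cdot\eta^{-O(\epsilon^{-\gamma})}=(k/\epsilon)^{O(\epsilon^{-\gamma})}$. Apply Lemma~\ref{lem:assemble} and rescale $\epsilon$.
\end{proof}

% ==================================================================
\section{Upper bounds for dimension reduction}

\subsection{From small subsets to all clusters}

\begin{definition}\label{def:faithful}
Let $S\subset\ell_p^d$ be finite. A map $F:S\to\ell_p^m$ is \emph{$(s,\theta)$-faithful} if for every nonempty $T\subseteq S$ of size at most $s$:
\begin{enumerate}[label=(F\arabic*),nosep]
\item for every $c\in\ell_p^d$ there is $c'\in\ell_p^m$ with $\norm{F(y)-c'}\le\norm{y-c}+\theta\diam(T)$ for all $y\in T$;
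\item for every $c'\in\ell_p^m$ there is $c\in\ell_p^d$ with $\norm{y-c}\le\norm{F(y)-c'}+\theta\diam(T)$ for all $y\in T$.
\end{enumerate}
\end{definition}

Both conditions are trivial when $|T|=1$. Applying them to $T=\{x,y\}$, with $c=x$ and with $c'=F(x)$, shows that $\norm{F(x)-F(y)}\in(1\pm2\theta)\norm{x-y}$.

\begin{lemma}\label{lem:local}
For every $\epsilon\in(0,1/2)$ there is $s=\epsilon^{-O(1)}$ such that if $F$ is $(s,\epsilon^2/2)$-faithful on $S$, then $\cost(F(X))\in(1\pm O(\epsilon))\cost(X)$ for every finite multiset $X$ of points from $S$.
\end{lemma}
\begin{proof}
Let $Y$ be a uniform element of $X$, and divide all costs by $|X|$. Let $b\in X$ be a point nearest to an optimal center of $X$, so that $\E\norm{Y-b}^z\le2^z\cost(X)$. If $\E\norm{Y-b}^z=0$, both costs vanish. Otherwise, translate the two spaces and scale them by a common factor so that $b=0$, $F(b)=0$ and $\E\norm Y^z=1$. Now $2^{-z}\le\cost(X)\le1$, so an additive error of $O(\epsilon)$ suffices. We have $\norm{F(y)}\in(1\pm\epsilon^2)\norm y$, and hence, by Minkowski's inequality, the optimal centers of $X$ and of $F(X)$ have norm at most $3$.

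Call $y$ \emph{near} if $\norm y\le1/\epsilon$, and \emph{far} otherwise. Let $\beta:=\Pr[Y\text{ near}]>0$ and $\Phi:=\E[\norm Y^z\mathbf 1_{\{Y\text{ far}\}}]$, and define
\[
  G(c):=\E\bigl[\norm{Y-c}^z\mathbf 1_{\{Y\text{ near}\}}\bigr],\qquad
  G'(c'):=\E\bigl[\norm{F(Y)-c'}^z\mathbf 1_{\{Y\text{ near}\}}\bigr].
\]
Let $\norm c,\norm{c'}\le4$. For far $y$, both $\norm{y-c}$ and $\norm{F(y)-c'}$ are within $5\epsilon\norm y$ of $\norm y$. Therefore,
\begin{equation}\label{eq:split}
  \E\norm{Y-c}^z=G(c)+\Phi\pm O(\epsilon),\qquad\E\norm{F(Y)-c'}^z=G'(c')+\Phi\pm O(\epsilon).
\end{equation}

Draw $y_1,\dots,y_t$ independently from the distribution of $Y$ conditioned on being near. Apply Lemma~\ref{lem:sampling} in each of the two spaces, on the ball of radius $2/\epsilon$ and with $\delta=\epsilon(\epsilon/2)^z$. For a suitable $t=\epsilon^{-O(1)}$, the two expected errors sum to at most $2\epsilon$. Hence there is one sample such that, for all $\norm c,\norm{c'}\le4$,
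\begin{equation}\label{eq:both}
  G(c)=\frac\beta t\sum_i\norm{y_i-c}^z\pm2\epsilon,\qquad G'(c')=\frac\beta t\sum_i\norm{F(y_i)-c'}^z\pm2\epsilon .
\end{equation}
Set $s:=t+1$ and $T:=\{0,y_1,\dots,y_t\}$. Since $\diam(T)\le2/\epsilon$, the additive error in (F1) and (F2) is at most $\epsilon$.

Let $c$ be an optimal center of $X$, and let $c'$ be given by (F1). As $0\in T$, we have $\norm{c'}\le4$. Moreover, $\norm{F(y_i)-c'}^z\le(1+O(\epsilon))\norm{y_i-c}^z+O(\epsilon)$ for every $i$. Since $G(c)\le1$, \eqref{eq:both} gives $G'(c')\le G(c)+O(\epsilon)$, and then \eqref{eq:split} gives $\cost(F(X))\le\cost(X)+O(\epsilon)$. Starting from an optimal center of $F(X)$ and using (F2) proves the reverse inequality in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

For $\Lambda\ge1$, call $S$ \emph{$\Lambda$-flat} if there is a probability distribution $\nu$ on the coordinates such that $|y_i-y_i'|^p\le\Lambda\nu_i\norm{y-y'}^p$ for all $y,y'\in S$ and all $i$. On a flat set, sampling coordinates is faithful.

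\begin{lemma}\label{lem:coordinates}
Let $S$ be $\Lambda$-flat with $N\ge2$ points, and let $\theta\in(0,1)$. Then $S$ has an $(s,\theta)$-faithful map into $\ell_p^m$ for $m=O(s\Lambda^2\theta^{-2p}\log(N\Lambda/\theta))$.
\end{lemma}
\begin{proof}
Coordinates with $\nu_i=0$ are constant on $S$ and can be ignored. Draw $i_1,\dots,i_m$ independently from $\nu$, and let $F(y):=\bigl((m\nu_{i_j})^{-1/p}y_{i_j}\bigr)_{j\le m}$. Fix $T$ with $2\le|T|\le s$, and scale so that $\diam(T)=1$. For a probability vector $w$ on $T$, let $h_i(w):=\min_{t\in\RR}\sum_yw_y|y_i-t|^p$. Then
\begin{align*}
  h(w)&:=\min_c\sum_yw_y\norm{y-c}^p=\sum_ih_i(w),\\
  h'(w)&:=\min_{c'}\sum_yw_y\norm{F(y)-c'}^p=\frac1m\sum_{j}\frac{h_{i_j}(w)}{\nu_{i_j}},
\end{align*}
and so $\E h'(w)=h(w)$. In the definition of $h_i$ we may restrict $t$ to $[\min_yy_i,\max_yy_i]$. By flatness, $h_i/\nu_i$ therefore takes values in $[0,\Lambda]$ and is $\Lambda$-Lipschitz in the $\ell_1$ norm of $w$.

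Let $\delta:=\theta^p$, and take a $\delta/(4\Lambda)$-net of the probability vectors, of size at most $(9\Lambda/\delta)^s$. At each net point, Hoeffding's inequality gives $|h'(w)-h(w)|\le\delta/2$ except with probability $2e^{-m\delta^2/(2\Lambda^2)}$. There are at most $N^s$ sets $T$. For the stated $m$, a union bound thus yields an outcome with $|h'(w)-h(w)|\le\delta$ for all $T$ and all $w$.

Now fix $c$. By the minimax theorem, with $c'$ ranging over the bounding box of $F(T)$,
\[
  \min_{c'}\max_{y\in T}\bigl(\norm{F(y)-c'}^p-\norm{y-c}^p\bigr)
  =\max_w\Bigl(h'(w)-\sum_yw_y\norm{y-c}^p\Bigr)\le\max_w\bigl(h'(w)-h(w)\bigr)\le\theta^p .
\]
This implies (F1). The proof of (F2) is symmetric.
\end{proof}

A general set, such as the standard basis, is far from flat. The next lemma repairs this with another rounding. We call $e$ an \emph{envelope} of a set around $a$ if $|y_i-a_i|\le e_i$ for every point $y$ of the set and every $i$.

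\begin{lemma}\label{lem:flatten}
Let $\epsilon,\eta\in(0,1/2)$ and $L:=\lceil\epsilon^{-p}/\eta\rceil$. Let $X\subset B(a,r)\subset\ell_p^{d+L}$ be finite, and suppose that $a$ and all points of $X$ vanish on the last $L$ coordinates. Then $X$ has a $(2z\epsilon,2\eta)$-rounding whose image has an envelope $e$ around $a$ with $\norm e^p\le2Lr^p$.
\end{lemma}
\begin{proof}
Assume $a=0$ and $r=1$. For $i\le d$, let $\mu_i$ be the average of $|x_i|^p$ over $X$, and set $e_i:=(L\mu_i)^{1/p}$. For $i>d$, set $e_i:=1$. Then $\norm e^p\le2L$. If $|X|\le L$, then $e$ is an envelope of $X$ itself and the identity map works.

Otherwise, assign to each $x\in X$ one of the last $L$ coordinates, $j(x)$, using each at most $2|X|/L$ times. Let $I_x:=\{i\le d:|x_i|>e_i\}$. Define $\pi(x)$ by zeroing the coordinates of $x$ in $I_x$ and writing their $\ell_p$ norm in coordinate $j(x)$. Then $\norm{\pi(x)}=\norm x$, and $e$ is an envelope of $\pi(X)$.

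Let $J_x:=I_x\cup\{j(x)\}$. By Markov's inequality and the choice of $j(x)$, each coordinate lies in $J_x$ for at most a $2/L$ fraction of the points. Thus, for every $c$, the average of $\norm{c|_{J_x}}^p$ is at most $2\norm c^p/L$. It follows that all but $2\eta|X|$ points satisfy $\norm{c|_{J_x}}\le\epsilon\norm c$.

Consider such a point $x$. The points $x$ and $\pi(x)$ agree outside $J_x$ and have equal norms on $J_x$, so they are equidistant from $c-c|_{J_x}$. Their distances to $c$ therefore differ by at most $2\epsilon\norm c$. Both distances are at most $1+\norm c$, so their $z$-th powers differ by at most $2z\epsilon(1+\norm c)^z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\eta=\epsilon^{z+2}/k^2$ and $L=\lceil\epsilon^{-p}/\eta\rceil$. Append $L$ zero coordinates to $P$, which changes the cost of no cluster. Follow the construction of Section~\ref{sec:assemble}, rounding each heavy ring first by Lemma~\ref{lem:flatten} and then by Lemma~\ref{lem:ball}. By Lemma~\ref{lem:assemble}, the resulting map $\pi:P\to\ell_p^{d+L}$ satisfies \eqref{eq:coreset} with error $O(\epsilon)$. It has $N=(k/\epsilon)^{O(\epsilon^{-\gamma})}$ values, and the image of each heavy ring retains its envelope.

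To each $y\in\pi(P)$ we attach a base point $b(y)$, a radius $\rho(y)$ and a vector $e(y)$. If $y$ is a base point, these are $y$, $0$ and $0$. Otherwise, they are the anchor, radius and envelope of a heavy ring of least radius whose image contains $y$.

\emph{Separating the points.} Scan $\pi(P)$ in order of nondecreasing $\rho$. If $y$ is within distance $\epsilon\rho(y)$ of a point kept earlier, move it to that point, and otherwise keep it. This displaces each $\pi(x)$ by at most $2\epsilon r_x$. By Minkowski's inequality, the $z$-th root of the cost of any assignment changes by at most $2\epsilon R^{1/z}$. The modified map $\pi'$ thus still satisfies \eqref{eq:coreset} with error $O(\epsilon)$. Its image $S$ satisfies $\rho(y),\rho(y')\le\norm{y-y'}/\epsilon$ for all distinct $y,y'\in S$. We may assume $|S|\ge2$.

\emph{Flatness.} Let $\mathcal W$ consist of the nonzero envelopes and the nonzero differences of base points, so that $|\mathcal W|=O(\eta^{-2})$. Define
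\[
  \nu_i:=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\frac{|w_i|^p}{\norm w^p},
  \qquad\text{so that}\qquad|w_i|^p\le|\mathcal W|\,\nu_i\norm w^p\quad\text{for all }w\in\mathcal W .
\]
For distinct $y,y'\in S$ we have $|y_i-y_i'|\le e(y)_i+e(y')_i+|b(y)_i-b(y')_i|$. Each of the three vectors on the right lies in $\mathcal W\cup\{0\}$ and has norm $O(L^{1/p}/\epsilon)\norm{y-y'}$. Hence $S$ is $\Lambda$-flat for $\Lambda=O(\eta^{-2}L\epsilon^{-p})=(k/\epsilon)^{O(1)}$.

Take $s$ from Lemma~\ref{lem:local}. Since $\log N=O(\epsilon^{-\gamma}\log(k/\epsilon))$, Lemma~\ref{lem:coordinates} gives an $(s,\epsilon^2/2)$-faithful map $F:S\to\ell_p^m$ with $m=(k/\epsilon)^{O(1)}$. Applying Lemma~\ref{lem:local} to the image of each cluster shows that $F\circ\pi'$ is $O(\epsilon)$-cost-preserving. Finally, rescale $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

In this section $1<p<\infty$. We use three classical facts.
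\begin{enumerate}[label=(P\arabic*),nosep]
\item Disjointly supported unit vectors $f_1,\dots,f_M$ in an $L_p$ space span an isometric copy of $\ell_p^M$. By H\"older's inequality, $Qx:=\sum_j\bigl(\int x\sgn(f_j)|f_j|^{p-1}\bigr)f_j$ is a norm-one projection onto it.
\item If $p\ne2$ and $\norm{f+g}^p+\norm{f-g}^p=2\norm f^p+2\norm g^p$, then $f$ and $g$ are disjointly supported \citep{Lam58}.
\item An ultraproduct of $L_p$ spaces is isometric to an $L_p$ space \citep[see][]{Hei80}.
\end{enumerate}
The next lemma is a finite, nonlinear form of the principle that almost isometric copies of $\ell_p^M$ in $L_p$ are well complemented \citep[cf.][]{Als83}. Its parameters do not depend on the target dimension $m$.

\begin{lemma}\label{lem:rigid}
For every $M\ge1$ and $\theta\in(0,1)$, there are $\zeta\in(0,\theta/2]$ and a finite $\theta$-net $\Net$ of the unit ball of $\ell_p^M$ with the following property. For every $m$, every $F:\Net\to\ell_p^m$ satisfying \eqref{eq:distortion}, and every $c'\in\ell_p^m$, there is $c\in\ell_p^M$ such that $\norm{y-c}\le\norm{F(y)-c'}+\theta$ for all $y\in\Net$.
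\end{lemma}
\begin{proof}
Let $\Net_1\subseteq\Net_2\subseteq\cdots$ be finite subsets of the unit ball with dense union, where $\Net_1$ is a $(\theta/4)$-net containing $0$. Decreasing $\zeta$ preserves the property, so it suffices to show that it holds for some pair $(\zeta,\Net)=(1/j,\Net_j)$. Suppose instead that for every $j$ there is a counterexample $F_j:\Net_j\to\ell_p^{m_j}$ and $c_j'$. Translate so that $F_j(0)=0$. Then $\norm{c_j'}\le3$, since otherwise $\norm{F_j(y)-c_j'}\ge1\ge\norm y$ for all $y$, and $c=0$ would work.

Let $\mathcal L$ be the ultraproduct of the spaces $\ell_p^{m_j}$ along a free ultrafilter $\mathcal U$. By (P3), it is an $L_p$ space. The sequence $(c_j')$ defines a point $c'\in\mathcal L$. The maps $F_j$ define an isometric map $F:\bigcup_j\Net_j\to\mathcal L$, which extends by continuity to the whole unit ball. As $\mathcal L$ is strictly convex, $F$ is affine on every segment. Since $F(0)=0$, it extends to a linear isometry from $\ell_p^M$ into $\mathcal L$.

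There is a norm-one projection $Q$ onto the range of $F$. For $p=2$, take the orthogonal projection. For $p\ne2$, the images of the standard basis vectors are disjointly supported by (P2), and (P1) applies. Let $c:=F^{-1}(Qc')$. For every $y\in\Net_1$,
\[
  \norm{y-c}=\norm{Q(F(y)-c')}\le\norm{F(y)-c'}=\lim_{\mathcal U}\norm{F_j(y)-c_j'} .
\]
As $\Net_1$ is finite, some $j$ satisfies $\norm{y-c}\le\norm{F_j(y)-c_j'}+\theta/4$ for all $y\in\Net_1$. Every $y\in\Net_j$ is within $\theta/4$ of $\Net_1$, and $F_j$ is $2$-Lipschitz. Hence $\norm{y-c}\le\norm{F_j(y)-c_j'}+\theta$ for all $y\in\Net_j$, contradicting the choice of $F_j$ and $c_j'$.
\end{proof}

\begin{lemma}\label{lem:auxiliary}
For every $s\ge2$ and $\theta\in(0,1)$ there are $M_0,\zeta>0$ with the following property. Every $N$-point set $S\subset\ell_p^d$ is contained in a set $S^+\subset\ell_p^d$ of at most $M_0N^s$ points, such that every $F:S^+\to\ell_p^m$ satisfying \eqref{eq:distortion} is $(s,16\theta)$-faithful on $S$.
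\end{lemma}
\begin{proof}
Fix $T\subseteq S$ with $2\le|T|\le s$. Translate and scale so that $0\in T$ and $\diam(T)=1/2$. Define $e_i:=\sum_{y\in T}|y_i|$, so that $\norm e\le s$. Group the coordinates with $e_i>0$ according to the vector $(\lfloor sy_i/(\theta e_i)\rfloor)_{y\in T}$. There are at most $M:=(2s/\theta+2)^s$ groups. Let $E$ be the span of the restrictions of $e$ to the groups.

For each $y\in T$, some vector of $E$ agrees with $y$ up to $\theta e_i/s$ in every coordinate, and thus is within distance $\theta$ of $y$. By (P1), $E$ is isometric to $\ell_p^{M'}$ for some $M'\le M$, and there is a norm-one projection $Q$ onto $E$. Consequently, $\norm{y-Qy}\le2\theta$ for all $y\in T$.

Let $\Net_T\subset E$ be the net from Lemma~\ref{lem:rigid}. Let $S^+$ be the union of $S$ and all these nets, each returned to its original position and scale. Let $\zeta$ be the least of the values from Lemma~\ref{lem:rigid} over $M'\le M$. There are at most $N^s$ sets $T$, which gives the size bound.

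Now let $F$ satisfy \eqref{eq:distortion}, and fix $T$, normalized as above. On $T\cup\Net_T$, the map $F$ increases distances by at most $2\zeta\le\theta$.

For (F1), we may assume $\norm c\le1$, since otherwise $0$ is at least as close as $c$ to every point of $T$. Take $\hat c\in\Net_T$ within $\theta$ of $Qc$, and let $c':=F(\hat c)$. For $y\in T$,
\[
  \norm{F(y)-c'}\le\norm{y-\hat c}+\theta\le\norm{y-Qy}+\norm{Q(y-c)}+2\theta\le\norm{y-c}+4\theta .
\]
For (F2), let $c\in E$ be the point that Lemma~\ref{lem:rigid} provides for $c'$. For $y\in T$, take $\hat y\in\Net_T$ within $\theta$ of $Qy$, so that $\norm{y-\hat y}\le3\theta$. Then
\[
  \norm{y-c}\le\norm{\hat y-c}+3\theta\le\norm{F(\hat y)-c'}+4\theta\le\norm{F(y)-c'}+8\theta .
\]
Since $8\theta=16\theta\diam(T)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The lower bound is Claim~\ref{cl:pairs} in the appendix. For the upper bound, let $\pi$ be the partition $\epsilon$-coreset from Theorem~\ref{thm:coreset}, and let $S:=\pi(P)$. Take $s$ from Lemma~\ref{lem:local}, and apply Lemma~\ref{lem:auxiliary} with $\theta=\epsilon^2/32$. Since $k\ge2$,
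\[
  |S^+|\le M_0\,(k/\epsilon)^{O(s\epsilon^{-\gamma})}\le k^C
\]
for an integer $C$ depending only on $p,z,\epsilon$. By definition, there is a map $F:S^+\to\ell_p^m$ satisfying \eqref{eq:distortion} with $m=m_p(k^C,\zeta)$. It is $(s,\epsilon^2/2)$-faithful on $S$, so $F\circ\pi$ is $O(\epsilon)$-cost-preserving by Lemma~\ref{lem:local}. Finally, rescale $\epsilon$.
\end{proof}

% ==================================================================
\begin{thebibliography}{99}\small

\bibitem[Alspach(1983)]{Als83}
D.~E. Alspach. Small into isomorphisms on $L_p$ spaces. \emph{Illinois J. Math.}, 27, 1983.

\bibitem[Andoni et~al.(2011)]{ACNN11}
A.~Andoni, M.~Charikar, O.~Neiman, and H.~L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. In \emph{FOCS}, 2011.

\bibitem[Ball(1990)]{Ball90}
K.~Ball. Isometric embedding in $\ell_p$-spaces. \emph{European J. Combin.}, 11, 1990.

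\bibitem[Bartal and Gottlieb(2016)]{BG16}
Y.~Bartal and L.-A. Gottlieb. Dimension reduction techniques for $\ell_p$ ($1\le p\le2$), with applications. In \emph{SoCG}, 2016.

\bibitem[Becchetti et~al.(2019)]{BBCGS19}
L.~Becchetti, M.~Bury, V.~Cohen-Addad, F.~Grandoni, and C.~Schwiegelshohn. Oblivious dimension reduction for $k$-means: Beyond subspaces and the Johnson--Lindenstrauss lemma. In \emph{STOC}, 2019.

\bibitem[Boutsidis et~al.(2010)]{BZD10}
C.~Boutsidis, A.~Zouzias, and P.~Drineas. Random projections for $k$-means clustering. In \emph{NIPS}, 2010.

\bibitem[Brinkman and Charikar(2005)]{BC05}
B.~Brinkman and M.~Charikar. On the impossibility of dimension reduction in $\ell_1$. \emph{J. ACM}, 52(5), 2005.

\bibitem[Carmel and Krauthgamer(2026)]{CK26}
A.~Carmel and R.~Krauthgamer. Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.

\bibitem[Charikar(2002)]{Cha02}
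M.~Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.

\bibitem[Charikar and Waingarten(2022a)]{CW22a}
M.~Charikar and E.~Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358, 2022.

\bibitem[Charikar and Waingarten(2022b)]{CW22b}
M.~Charikar and E.~Waingarten. The Johnson--Lindenstrauss lemma for clustering and subspace approximation: From coresets to dimension reduction. arXiv:2205.00371, 2022.

\bibitem[Chazelle and Welzl(1989)]{CW89}
B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem[Chen(2009)]{Che09}
K.~Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. \emph{SIAM J. Comput.}, 39(3), 2009.

\bibitem[Cohen et~al.(2015)]{CEMMP15}
M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.

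\bibitem[Cohen-Addad et~al.(2023)]{CSS23}
V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn. Deterministic clustering in high dimensional spaces: Sketches and approximation. In \emph{FOCS}, 2023.

\bibitem[Dallal and Krauthgamer(2026)]{DK26}
A.~Dallal and R.~Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.

\bibitem[Feldman et~al.(2020)]{FSS20}
D.~Feldman, M.~Schmidt, and C.~Sohler. Turning big data into tiny data: Constant-size coresets for $k$-means, PCA, and projective clustering. \emph{SIAM J. Comput.}, 49(3), 2020.

\bibitem[Har-Peled and Mazumdar(2004)]{HM04}
S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{STOC}, 2004.

\bibitem[Heinrich(1980)]{Hei80}
S.~Heinrich. Ultraproducts in Banach space theory. \emph{J. Reine Angew. Math.}, 313, 1980.

\bibitem[Huang and Vishnoi(2020)]{HV20}
L.~Huang and N.~K. Vishnoi. Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal. In \emph{STOC}, 2020.

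\bibitem[Jiang et~al.(2025)]{JKSSY25}
S.~H.-C. Jiang, R.~Krauthgamer, S.~Sapir, S.~Silwal, and D.~Yue. Dimension reduction for clustering: The curious case of discrete centers. arXiv:2509.07444, 2025.

\bibitem[Johnson and Lindenstrauss(1984)]{JL84}
W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

\bibitem[Lamperti(1958)]{Lam58}
J.~Lamperti. On the isometries of certain function-spaces. \emph{Pacific J. Math.}, 8, 1958.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Makarychev et~al.(2019)]{MMR19}
K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. In \emph{STOC}, 2019.

\bibitem[OpenAI(2026)]{OpenAI26}
OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint, \texttt{github.com/openai/math}, September 2026.

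\bibitem[Regev(2011)]{Reg11}
O.~Regev. Entropy-based bounds on dimension reduction in $L_1$. arXiv:1108.1283, 2011.

\bibitem[Schoenberg(1938)]{Sch38}
I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem[Vedaldi and Zisserman(2012)]{VZ12}
A.~Vedaldi and A.~Zisserman. Efficient additive kernels via explicit feature maps. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 34(3), 2012.

\end{thebibliography}

\appendix

% ==================================================================
\section{Lower bounds for dimension reduction}

\begin{claim}\label{cl:pairs}
For all $p,z,k\ge1$ and $\epsilon\in(0,1/2)$, we have $D_{p,z}(k,\epsilon)\ge m_p(k+1,4\epsilon)$.
\end{claim}
\begin{proof}
Let $|P|\le k+1$. The partition consisting of one pair $\{x,y\}$ and singletons has at most $k$ clusters, and in every normed space it costs $2^{1-z}\norm{x-y}^z$. An $\epsilon$-cost-preserving map therefore has distortion at most $(\frac{1+\epsilon}{1-\epsilon})^{1/z}\le1+4\epsilon$.
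\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoints}]
For large $N$, there are $N$-point subsets of $\ell_1$ that require dimension $N^{\Omega(1/(1+\zeta)^2)}$ for distortion $1+\zeta$ \citep{BC05}, and ones that require dimension $N^{1-O(1/\log(1/\zeta))}$ \citep{ACNN11}; see also \citet[Theorem~1.1]{Reg11}. Item (i) follows by Claim~\ref{cl:pairs}.

For item (ii), let $n=2t$ and $P=\{\pm e_1,\dots,\pm e_t\}\subset\ell_\infty^t$, where the $e_i$ are the standard basis vectors. Let $F:P\to\ell_\infty^m$ be $\epsilon$-cost-preserving. The partition with one cluster costs at most $n$. Thus, after translation, the average of $\norm{F(x)}_\infty$ is at most $2$. By Markov's inequality, at least $3t/4$ indices $i$ have both $F(e_i)$ and $F(-e_i)$ in the ball of radius $16$.

Let $\theta:=\frac12(0.9^{1/z}-0.825^{1/z})$, and split this ball into at most $(1+64/\theta)^m$ cells of diameter at most $\theta$. Suppose for contradiction that $(1+64/\theta)^{2m}\le t/4$. Then at least $t/2$ indices can be matched into pairs $(i,j)$ such that $F(e_i),F(e_j)$ share a cell, and $F(-e_i),F(-e_j)$ share a cell.

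Define a partition $\Pi$ into two clusters. For each matched pair $(i,j)$, put $\pm e_i$ in the first cluster and $\pm e_j$ in the second. Put all unmatched points in the first. Antipodal points are at distance $2$ and share a cluster, so $\Pi$ costs at least $n$.

Obtain $\Pi'$ from $\Pi$ by exchanging $-e_i$ and $-e_j$ for every matched pair. With the centers $\pm\frac12\sum_{(i,j)}(e_i-e_j)$, each matched point is at distance $1/2$ from its center, and each unmatched point is at distance $1$. So $\Pi'$ costs at most $3n/4$.

In the image, $\Pi$ therefore costs at least $0.9n$ and $\Pi'$ costs at most $0.825n$. However, the image clusters of $\Pi$ are obtained from those of $\Pi'$ by moving each point at most $\theta$. Minkowski's inequality gives $0.9^{1/z}\le0.825^{1/z}+\theta$, a contradiction. Hence $m=\Omega(\log n)$.
\end{proof}

\section{Lower bound for partition coresets}

\begin{proof}[Proof of Theorem~\ref{thm:coreset-lb}]
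First let $p\ge2$ and $\epsilon\le1/(40p)$. Set $r:=\lfloor(20p\epsilon)^{-p}\rfloor$ and $t:=r^{1/p}$. Identify each string $x\in[k]^r$ with the vector $\sum_ie_{i,x_i}\in\ell_p^{rk}$, and let $P$ be the set of all these vectors. Let $\pi$ be a partition $\epsilon$-coreset of $P$.

Fix $i\in[r]$, and consider the $k$-assignment $C(x):=t\,e_{i,x_i}$. Every $x$ satisfies
\[
  \norm{x-C(x)}^p=r-1+(t-1)^p\le2r\Bigl(1-\frac1{2t}\Bigr).
\]
If the strings $\pi(x)$ and $x$ agree in position $i$, then $\norm{\pi(x)-C(x)}^p$ has this same value. Otherwise it equals $2r$, so the cost of $x$ grows by a factor of at least $(1-\frac1{2t})^{-z/p}\ge1+\frac1{2pt}$. By \eqref{eq:coreset}, the two strings disagree in position $i$ for at most a $2pt\epsilon\le1/10$ fraction of $x\in P$.

Now let $x$ be uniform in $P$, and let $H$ denote entropy in bits. Fano's inequality gives
\[
  H(x_i\mid\pi(x))\le0.47+0.1\log_2k\le0.57\log_2k\qquad\text{for every }i .
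\]
Therefore $\log_2|\pi(P)|\ge H(x)-H(x\mid\pi(x))\ge0.43\,r\log_2k$, that is, $|\pi(P)|=k^{\Omega(\epsilon^{-p})}$.

For $p<2$, take the instance just constructed for $\ell_2$. The argument uses only the distances among $P$ and the $rk$ centers $t\,e_{i,j}$. This finite Euclidean set embeds isometrically into $L_p$ using Gaussian variables, and hence into some $\ell_p^d$ \citep{Ball90}. The bound $k^{\Omega(\epsilon^{-2})}$ follows.
\end{proof}

\end{document}
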